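\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\X}{\vk{X}}
\newcommand{\U}{\vk{U}}
\newcommand{\B}{\vk{B}}
\newcommand{\Z}{\vk{Z}}
\newcommand{\y}{\vk{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pk}[1]{\vk{P}\{#1\}}
\newcommand{\E}[1]{\vk{E}\{#1\}}
\newcommand{\st}{\le_{*}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\Large An S-Inequality with $m$ Degrees of Freedom for Group-Invariant}
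\vskip .3cm
\centerline{\Large Norms of Gaussian and Related Elliptical Vectors}
\vskip .5cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip .8cm

{\bf Abstract:} Let $\X=W\B$, where $\B$ is uniformly distributed in the unit ball of $\R^d$ and the independent scale $W>0$ is either constant or such that $\ln W$ has a log-concave density. Standard Gaussian, Student and exponential power vectors are of this form. Let $G$ be a compact group of orthogonal matrices whose non-zero orbits have dimension at least $m-1$. We prove that every $G$-invariant norm $N$ of $\X$ is smaller in the star order than the Euclidean norm $\norm{\X_{[m]}}$ of $m$ coordinates of $\X$. This means that an inequality $\pk{N(\X)>u}\le\pk{\norm{\X_{[m]}}>x}$ remains true when $u$ and $x$ are multiplied by any $\lambda\ge1$. If the radius of $\X$ is in the Gumbel or the Weibull max-domain of attraction, the condition on the orbits is also necessary. The Gaussian case with $m=1$ is the S-inequality of Lata\l a and Oleszkiewicz. It follows that the supremum of a bounded chi-process with $m$ independent, identically distributed components is smaller than $\chi_m$ in the star order. Likewise, the maximum of a continuous isotropic Gaussian field on the $k$-sphere with zero spatial average is smaller than $\chi_{k+1}$.

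\medskip
{\it Key words and phrases: Elliptical distribution; Gaussian distribution; S-inequality; Star order; Compact group; Chi-process; Gumbel max-domain of attraction; Moment comparison.}

\section{Introduction}
Let $\X=R\U$ be a spherical random vector in $\R^d$, with $\U$ uniform on the unit sphere and $R>0$ an independent radius with distribution function $F$ and upper endpoint $x_F$. Write $\norm{\cdot}$ for the Euclidean norm and $\X_{[m]}:=(X_1,\ldots,X_m)^\top$. Consider the elliptical vector $A\X$, where the largest eigenvalue of $AA^\top$ equals $1$ and has multiplicity $m$, the others being $\lambda_{m+1},\ldots,\lambda_d$. For $F$ in the Gumbel or the Weibull max-domain of attraction, the expansions of Hashorva (2010) can be written as
\begin{equation}\label{eq:hash}
\pk{\norm{A\X}>u}=(1+o(1))\,C_*\,\pk{\norm{\X_{[m]}}>u},\quad u\uparrow x_F,\qquad C_*:=\prod_{j>m}(1-\lambda_j)^{-1/2}.
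\end{equation}
The Gaussian case goes back to H\"usler et al.\ (2002). Far enough in the tail, therefore, the norm behaves as if it had $m$ degrees of freedom. Formula \eqref{eq:hash} concerns the Euclidean norm only, and it says nothing about a given threshold. We ask for which norms $N$ the variable $\norm{\X_{[m]}}$ controls the decay of the tail of $N(\X)$ at every threshold, in the sense that
\begin{equation}\label{eq:S}
\pk{N(\X)>u}\le\pk{\norm{\X_{[m]}}>x}\quad\Longrightarrow\quad
\pk{N(\X)>\lambda u}\le\pk{\norm{\X_{[m]}}>\lambda x}
\end{equation}
for all $u,x>0$ and $\lambda\ge1$. Under \eqref{eq:S}, one quantile of $N(\X)$ gives an explicit upper bound for all higher quantiles and a lower bound for all lower ones.

For Gaussian $\X$ and $m=1$, every norm satisfies \eqref{eq:S}. This is the S-inequality, conjectured by Shepp and proved by Lata\l a and Oleszkiewicz (1999) after partial results of Sudakov and Zalgaller (1974) and Kwapie\'n and Sawa (1993). Lata\l a (2002) asked for an extension to other spherical laws, and stated a related conjecture on convex hulls which was known for $d\le3$. For Gaussian $\X$ and norms on $\mathbb{C}^k$, Tkocz (2011) formulated \eqref{eq:S} with $m=2$ as a conjecture and proved it below the $0.64$-quantile. Nayar and Tkocz (2013, 2014) treated norms which depend only on the moduli of the coordinates, under the complex Gaussian law and under certain product Weibull and Gamma laws. We know of no published result of this kind for $m\ge3$ outside the setting of product measures.

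Our main result shows that $m$ is determined by the symmetries of the norm. Let $G$ be a closed subgroup of $O(d)$, and let $\X$ satisfy the radial condition (R) of Section 2, which holds for Gaussian, Student and exponential power vectors and for the uniform law on a ball. Then \eqref{eq:S} holds for every $G$-invariant norm provided that
\begin{equation}\label{eq:orb}
\dim(Gy)\ge m-1\quad\text{for all } y\ne0 .
\end{equation}
For $F$ in the Gumbel or the Weibull max-domain of attraction, \eqref{eq:orb} is necessary as well. The cases $m=1$ and $m=2$ include the convex hull conjecture and the complex conjecture mentioned above. Our concern, however, is with arbitrary $m$ and arbitrary $G$. The orbits are then curved in general, and the comparison norm $\norm{x_{[m]}}$ need not itself be invariant. This generality is what allows us to treat matrix norms, largest eigenvalues, chi-processes and isotropic fields.

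The proof examines a worst counterexample among the norms generated by finitely many orbits. Moving one orbit shows that the barycentre of each face of the unit ball of this norm, cut off at a given radius, is stationary in that radius. A concavity estimate for log-concave functions (Theorem \ref{theo:B}) then shows that a small dilation gives a still worse counterexample.

Section 2 fixes the notation and the assumptions. Section 3 states the results and gives examples, and Section 4 contains the proofs.

\section{Preliminaries}
We write $\Ba^d$ and $\Sp^{d-1}$ for the unit ball and the unit sphere of $\R^d$. The vector $\B$ is uniform in $\Ba^d$, the vector $\Z$ is standard Gaussian, and $\chi_m:=\norm{\Z_{[m]}}$. A spherical vector has a non-increasing radial density $g(\norm{x})$ exactly when it is distributed as $W\B$ with $W>0$ independent of $\B$. Our radial condition is

\medskip
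(R)\quad $\X$ is distributed as $W\B$, where $W$ is constant or $\ln W$ has a log-concave density.
\medskip

\noindent If $g$ is absolutely continuous, then $W$ has a density proportional to $-r^dg'(r)$. So (R) holds whenever $t\mapsto -g'(e^t)$ is log-concave. Examples are
$$g(r)\propto e^{-\delta r^\tau}\ \ (\delta,\tau>0),\qquad g(r)\propto(1+r^2)^{-\beta}\ \ (\beta>d/2),\qquad g(r)\propto(1-r^2)_+^{\beta}\ \ (\beta\ge1).$$

Throughout, $G$ is a closed subgroup of $O(d)$ and $1\le m\le d$. The orbits $Gy$ are compact submanifolds of $\R^d$. We use the condition

\medskip
(G$_m$)\quad $G$ fixes no non-zero vector, and $\dim(Gy)\ge m-1$ for all $y\neq0$.
\medskip

\noindent For $m\ge2$ the first requirement follows from the second. The group $\{\pm I\}$ satisfies (G$_1$).

A {\it gauge} is a convex, positively homogeneous function $N:\R^d\to\R$ which is not identically zero. It need not be even. We have $N(x)=\max_{y\in T}\ip{x}{y}$ for a unique compact convex set $T$, which is $G$-invariant if $N$ is. Under (G$_m$) every orbit has barycentre $0$. Hence $\max_{g\in G}\ip{x}{gy}\ge0$, with equality only for $x\perp Gy$. An invariant gauge is therefore positive outside the proper subspace $T^\perp$, on which it vanishes.

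For positive random variables $\xi,\eta$ with left-continuous quantile functions $Q_\xi,Q_\eta$, the {\it star order} is defined by
$$\xi\st\eta\quad\Longleftrightarrow\quad Q_\xi/Q_\eta\ \text{ is non-increasing on }(0,1).$$
For $\X=W\B$ the distribution function of $\norm{\X_{[m]}}$ is continuous, and strictly increasing on $(0,x_F)$. In this case \eqref{eq:S} is equivalent to $N(\X)\st\norm{\X_{[m]}}$. The star order is the dispersive order of the logarithms, and it has the following standard properties (Lewis and Thompson (1981); Shaked and Shanthikumar (2007), Sections 3.B and 4.B).
\begin{itemize}
\item[(O1)] It is preserved under convergence in distribution to positive limits.
\item[(O2)] If $\xi\st\eta$, and $W$ is independent of $\xi,\eta$ with $\ln W$ having a log-concave density, then $W\xi\st W\eta$.
\item[(O3)] If $\xi\st\eta$, then $\xi^p\st\eta^p$ for $p>0$. If also the means are finite, then $\E{\phi(\xi/\E{\xi})}\le\E{\phi(\eta/\E{\eta})}$ for every convex $\phi$.
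\end{itemize}

We need two further classical tools. By Pr\'ekopa (1973), marginals of log-concave functions are log-concave. Next, let $f=e^{-V}$ be smooth on $\Ba^k$, and let $u$ be smooth on $\Ba^k$ with outer normal derivative $\partial_\nu u=1$ on $\Sp^{k-1}$. The weighted Reilly formula (see Kolesnikov and Milman (2017)) then reads
\begin{equation}\label{eq:reilly}
\int_{\Ba^k}(\Delta u-\ip{\nabla V}{\nabla u})^2f
=\int_{\Ba^k}\bigl(\norm{\nabla^2u}_{HS}^2+\ip{\nabla^2V\,\nabla u}{\nabla u}\bigr)f
+\int_{\Sp^{k-1}}\bigl(k-1-\partial_\nu V+\norm{\nabla_{\Sp}u}^2\bigr)f,
\end{equation}
where $\nabla_{\Sp}$ is the tangential gradient. Integrals over $\Sp^0$ are sums.

\section{Main Results}
We state the results for spherical $\X$. For a norm $N_0$ of an elliptical vector $A\X$, they are applied to $N(x):=N_0(Ax)$.

\subsection{Inequalities in the Elliptical Model}

\begin{theo}\label{theo:main}
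Suppose that $\X$ satisfies {\rm(R)} and $G$ satisfies {\rm(G$_m$)}. Then for every $G$-invariant gauge $N$
\begin{equation}\label{eq:main}
N(\X)\st\norm{\X_{[m]}} .
\end{equation}
Equivalently, \eqref{eq:S} holds for all $u,x>0$ and $\lambda\ge1$.
\end{theo}

In the setting of \eqref{eq:hash}, the value of $m$ given by the smallest orbit cannot be increased for any group.

\begin{theo}\label{theo:nec}
Let $\X=R\U$ with $F$ in the Gumbel or the Weibull max-domain of attraction. If $G$ has a non-zero orbit of dimension less than $m-1$, then \eqref{eq:main} fails for some $G$-invariant norm.
\end{theo}

Some consequences of Theorem \ref{theo:main} do not require (R).

\begin{korr}\label{korr:mom}
Let $G$ satisfy {\rm(G$_m$)} and let $N$ be a $G$-invariant gauge.\\
a) If $\X=R\U$ with any $R>0$, and if $0<p<q$ and $\E{R^q}<\infty$, then
\begin{equation}\label{eq:mom}
\frac{\E{N(\X)^q}^{1/q}}{\E{N(\X)^p}^{1/p}}\le\frac{\E{\norm{\X_{[m]}}^q}^{1/q}}{\E{\norm{\X_{[m]}}^p}^{1/p}} .
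\end{equation}
b) If $\X=W\B$ with any $W>0$, and $L:=\max_{\Sp^{d-1}}N$, then $\pk{N(\X)>Lu}\ge\pk{\norm{\X_{[m]}}>u}$ for all $u>0$. If moreover $\E{W}<\infty$, then for every convex $\phi$
$$\E{\phi(N(\X)/\E{N(\X)})}\le\E{\phi(\norm{\X_{[m]}}/\E{\norm{\X_{[m]}}})}.$$
\end{korr}

The next statement is geometric. For $G=\{\pm I\}$ it is Conjecture 5.2 of Lata\l a (2002).

\begin{korr}\label{korr:hull}
Let $G$ satisfy {\rm(G$_m$)} with $m<d$, and let $t\in(0,1]$. If $E\subset\Sp^{d-1}$ is a $G$-invariant Borel set with $\pk{\U\in E}=\pk{\norm{\U_{[m]}}\le t}$, then the volume of its convex hull is at least that of $\{x\in\Ba^d:\norm{x_{[m]}}\le t\}$.
\end{korr}

\begin{remark}
1.\ Condition (R) cannot be dropped from Theorem \ref{theo:main}, even for decreasing densities in the Gumbel domain. Let $m<d$ and $N=\norm{\cdot}$, and let $\X$ equal $\Z$ or $\kappa\Z$ with probability $1/2$ each. Choose $u$ with $\pk{\chi_d\le u}>\pk{\chi_m\le1}$, and then $\delta>0$ so small that $\pk{\chi_d\le\delta u}<\pk{\chi_m\le\delta}$. For large $\kappa$, \eqref{eq:S} fails with $x=1$ and $\lambda=\delta\kappa$.

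2.\ We do not claim that (R) is necessary. In particular, Theorem \ref{theo:main} does not cover a constant radius $R$, nor every log-concave spherical density.
\end{remark}

{\bf Example 1.} (Matrix norms) Let $O(m)$ act on $m\times k$ matrices by left multiplication. The orbit of a non-zero matrix maps onto the orbit of a non-zero column, which is a sphere of dimension $m-1$. So (G$_m$) holds. The theorem applies to $N(x)=\sup_{t\in T}\norm{xt}$ for any bounded $T\subset\R^k$ containing a non-zero vector, and to any unitarily invariant norm of $xA$, $A\ne0$. The norm of the first column is invariant, so \eqref{eq:main} and \eqref{eq:mom} are attained. Similarly, norms on complex spaces have $m=2$ and norms on quaternionic spaces have $m=4$.

\medskip
{\bf Example 2.} (Largest eigenvalue) Let $O(k)$, $k\ge2$, act by conjugation on real symmetric matrices of trace zero. A matrix with eigenvalue multiplicities $k_1,\ldots,k_r$ has an orbit of dimension $\sum_{i<j}k_ik_j$, which is at least $k-1$ unless the matrix is zero. Hence every convex, positively homogeneous spectral function, such as the largest eigenvalue, satisfies \eqref{eq:main} with $m=k$ unless it vanishes identically. For Hermitian matrices of trace zero we get $m=2k-1$.

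\subsection{Inequalities in the Gaussian Model}
For Gaussian vectors the comparison variable $\chi_m$ does not depend on $d$, and the equality case can be determined.

\begin{korr}\label{korr:gauss}
Let $G$ satisfy {\rm(G$_m$)} and let $N$ be a $G$-invariant gauge. Then $Q_{N(\Z)}/Q_{\chi_m}$ is strictly decreasing, unless $N(x)=c\norm{Px}$ with $c>0$ and $P$ an orthogonal projection of rank $m$.
\end{korr}

Since the bound is free of the dimension, it passes to processes.

\begin{korr}\label{korr:proc}
a) Let $X_1,\ldots,X_m$ be independent copies of a centred Gaussian process on a countable set $T$, almost surely bounded and not identically zero. Then
$$\sup_{t\in T}\bigl(X_1(t)^2+\cdots+X_m(t)^2\bigr)^{1/2}\st\chi_m .$$
b) Let $X$ be a centred Gaussian field on $\Sp^k$, $k\ge1$, with continuous paths and not identically zero. If its law is rotation invariant and $\int_{\Sp^k}X=0$ almost surely, then $\max_{\Sp^k}X\st\chi_{k+1}$.
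\end{korr}

Both bounds are attained, the first when $T$ is a single point and the second by $X(t)=\ip{\Z}{t}$.

\medskip
{\bf Example 3.} (Periodic processes) Let $M$ be the maximum of a continuous, stationary, periodic Gaussian process whose integral over a period vanishes. Part b) with $k=1$ gives
$$\pk{M>\lambda u}\le\pk{M>u}^{\lambda^2},\qquad u>0,\ \lambda\ge1 .$$

{\bf Example 4.} (The Euclidean norm) For $N(x)=\norm{Ax}$ with $A$ invertible, Theorem \ref{theo:main} applies with $m$ the smallest multiplicity of an eigenvalue of $AA^\top$. For Gaussian vectors and this particular norm, a direct argument allows $m$ to be the multiplicity in \eqref{eq:hash}. Let $m\ge2$, let $h_m$ be the density of $\chi_m^2$, and put $Y:=\sum_{j>m}\lambda_jZ_j^2/(1-\lambda_j)$. Exponential tilting shows that $\norm{A\Z}^2$ has density
$$C_*\,h_m(x)\,\E{(1-Y/x)^{m/2-1};\,Y<x},\qquad x>0 .$$
The last factor is log-concave in $x$ by Pr\'ekopa's theorem. So for each $c>0$ the ratio of this density to that of $c\chi_m^2$ is log-concave. The difference of the two distribution functions therefore stays non-negative once it is non-negative at some $x>0$. This is $\norm{A\Z}\st\chi_m$.

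\section{Related Results and Proofs}
For a locally bounded function $f\ge0$ on $\R^k$, $k\ge1$, and $\rho>0$ put
$$\Lambda(\rho):=\int_{\rho\Ba^k}f,\qquad c(\rho):=\frac1{\Lambda(\rho)}\int_{\rho\Ba^k}wf(w)\,dw,\qquad
e(\rho):=\frac1{\Lambda(\rho)}\int_{\rho\Ba^k}(\rho^2-\norm{w}^2)f(w)\,dw,$$
and $\ell(\rho):=\rho\Lambda'(\rho)/\Lambda(\rho)$, whenever these are defined.

For even log-concave $f$ the function $\ell$ is non-increasing. This is the (B)-inequality for balls of Cordero-Erausquin and Rotem (2023), whose Gaussian predecessor is due to Cordero-Erausquin et al.\ (2004). We need a version without evenness, in which the error depends only on the motion of the barycentre. Its proof uses the Neumann problem as in Kolesnikov and Milman (2018) and Kolesnikov and Livshyts (2021). The trace inequality \eqref{eq:trace} is a limiting form of the variance inequalities of Nguyen (2014), and we derive it in the same way from Pr\'ekopa's theorem.

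\begin{theo}\label{theo:B}
If $f=e^{-V}$ with $V$ smooth and convex on $\R^k$, then
$$\ell'(\rho)\le\frac{2\rho\,\norm{c'(\rho)}^2}{e(\rho)},\qquad\rho>0 .$$
\end{theo}

\noindent{\bf Proof:} By scaling we may take $\rho=1$, and we omit this argument. We first show that for smooth $h$
\begin{equation}\label{eq:trace}
\int_{\Sp^{k-1}}h^2f\le\int_{\Ba^k}\norm{\nabla h}^2f+\frac{2}{\Lambda e}\Bigl(\int_{\Ba^k}hf\Bigr)^2 .
\end{equation}
Extend $h$ smoothly to $\R^k$, fix $\delta>0$, and set
$$\omega(w,\ve):=1-\norm{w}^2+\ve h(w)-\tfrac14\ve^2\bigl(\norm{\nabla h(w)}^2+\delta\bigr).$$
The Hessian of $\omega$ in $(w,\ve)$ is negative definite at $\ve=0$. So $\omega$ is concave on $2\Ba^k\times(-\ve_0,\ve_0)$ for some $\ve_0>0$, and $I(\ve):=\int_{2\Ba^k}\omega(w,\ve)_+f(w)\,dw$ is log-concave near $0$. We have
$$I(0)=\Lambda e,\qquad I'(0)=\int_{\Ba^k}hf,\qquad I''(0)=\frac12\int_{\Sp^{k-1}}h^2f-\frac12\int_{\Ba^k}(\norm{\nabla h}^2+\delta)f .$$
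The inequality $I''(0)\le I'(0)^2/I(0)$ gives \eqref{eq:trace} as $\delta\downarrow0$.

Since $\int_{\Sp^{k-1}}f=\Lambda'=\ell\Lambda$, the Neumann problem
$$\Delta u-\ip{\nabla V}{\nabla u}=\ell\ \text{ in }\Ba^k,\qquad \partial_\nu u=1\ \text{ on }\Sp^{k-1}$$
has a smooth solution. Multiplying the equation by $wf(w)$ and integrating by parts yields
$$\int_{\Ba^k}\nabla u\,f=\int_{\Sp^{k-1}}wf-\ell\int_{\Ba^k}wf=\Lambda c' .$$
Apply \eqref{eq:trace} to each partial derivative of $u$ and sum. As $\norm{\nabla u}\ge1$ on the sphere, we obtain
$$\int_{\Ba^k}\norm{\nabla^2u}_{HS}^2f\ge\ell\Lambda-2\Lambda\norm{c'}^2/e .$$
Moreover $\Lambda''=\int_{\Sp^{k-1}}(k-1-\partial_\nu V)f$, so \eqref{eq:reilly} gives $\ell^2\Lambda\ge\int_{\Ba^k}\norm{\nabla^2u}_{HS}^2f+\Lambda''$. Hence $\ell'=\ell+\Lambda''/\Lambda-\ell^2\le2\norm{c'}^2/e$. \QED

\begin{lem}\label{lem:face}
Let $f=J\,1_C$, where $C\subset\R^k$ is closed and convex and $J$ is continuous, non-negative and log-concave on $C$. Let $\Lambda(\rho_0)>0$. Call $\rho_0$ {\rm regular} if $f$ is continuous at almost every point of $\rho_0\Sp^{k-1}$.\\
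a) The one-sided derivatives of $\Lambda$ at $\rho_0$ exist, and $\Lambda'(\rho_0+)\le\Lambda'(\rho_0-)$. If they are equal, then $\rho_0$ is regular.\\
b) If $\rho_0$ is regular, then $\Lambda$ and $c$ are differentiable at $\rho_0$. If in addition $c'(\rho_0)=0$, then
$$\Lambda(\rho)\le\Lambda(\rho_0)(\rho/\rho_0)^{\ell(\rho_0)}+o((\rho-\rho_0)^2),\qquad\rho\to\rho_0 .$$
c) If $c(\rho_0)=0$, then $\Lambda(\tau\rho_0)\ge\tau^k\Lambda(\rho_0)$ for $0<\tau<1$.
\end{lem}

\noindent{\bf Proof:} a) By convexity of $C$, for each $\theta\in\Sp^{k-1}$ the function $\rho\mapsto f(\rho\theta)$ has one-sided limits at $\rho_0$. Their integrals over $\theta$, multiplied by $\rho_0^{k-1}$, are $\Lambda'(\rho_0\pm)$. The two limits agree unless $\rho_0\theta\in\partial C$.

Almost every point $\rho_0\theta$ of $\partial C\cap\rho_0\Sp^{k-1}$ is a density point of this set in the sphere. An outer unit normal of $C$ at such a point must be $\pm\theta$, since otherwise the density would be at most $1/2$ (for $k=1$ there are no other unit vectors). It cannot be $-\theta$, because $C$ meets the open ball of radius $\rho_0$. Thus $\theta$ is the only outer normal, the left limit is $J(\rho_0\theta)$, and the right limit is $0$. Consequently $\Lambda'(\rho_0-)-\Lambda'(\rho_0+)$ is the integral of $J$ over $\partial C\cap\rho_0\Sp^{k-1}$. The claim follows, as $f$ is continuous off $\partial C$ and at the zeros of $J$.

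b) At a regular radius the integrals of $f$ and $wf$ over $\rho\Sp^{k-1}$ are continuous in $\rho$, which gives the differentiability. Almost every radius near $\rho_0$ is regular, since $\partial C$ is a null set.

Truncate $f$ outside $2\rho_0\Ba^k$ and convolve it with Gaussian densities whose variances tend to $0$. The resulting functions are smooth, positive, log-concave and uniformly bounded. Near the sphere $\rho_0\Sp^{k-1}$ and inside it they converge to $f$ at its continuity points. The corresponding $\Lambda,c,e$ converge uniformly near $\rho_0$, and $\ell,c'$ converge boundedly at the regular radii near $\rho_0$. Theorem \ref{theo:B} therefore gives a constant $\kappa$ such that
$$\ell(\rho_2)-\ell(\rho_1)\le\kappa\int_{\rho_1}^{\rho_2}\norm{c'(\rho)}^2\,d\rho$$
for regular $\rho_1<\rho_2$ near $\rho_0$. Now $c'(\rho)\to0$ as $\rho\to\rho_0$ through regular radii. Hence $(\ell(\rho)-\ell(\rho_0))\,{\rm sign}(\rho-\rho_0)\le o(|\rho-\rho_0|)$ for almost all $\rho$. Integration of $(\ln\Lambda)'=\ell/\rho$ proves b).

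c) Let $\xi$ have density $f/\Lambda(\rho_0)$ on $\rho_0\Ba^k$, so that $\E{\xi}=0$. By Jensen's inequality $\E{\ln f(\xi)}\le\ln f(0)$, as in Fradelizi (1997). Log-concavity and a second use of Jensen's inequality give
$$\frac{\Lambda(\tau\rho_0)}{\tau^k\Lambda(\rho_0)}\ge\E{f(\tau\xi)/f(\xi)}\ge\E{(f(0)/f(\xi))^{1-\tau}}\ge1 .$$
\QED

In the next three lemmas $G$ satisfies (G$_m$) and is not transitive on $\Sp^{d-1}$. Then $d\ge2$, every orbit has dimension at most $d-2$, and $n:=d-m\ge1$. Let $\Psi$ be the distribution function of $\norm{\B_{[m]}}$. For $b\in[0,1]$ define $s$ and $S$ by
$$s(b):=b\Psi'(b)={\rm const}\cdot b^m(1-b^2)^{n/2},\qquad S(\Psi(b)):=s(b).$$
The function $S$ is continuous on $[0,1]$ with $S(0)=S(1)=0$. For $0<b<1$ and $0<t<1/b$ we have
\begin{equation}\label{eq:model}
S'(\Psi(b))=d-\frac{n}{1-b^2},\qquad S''(\Psi(b))<0,\qquad\frac{s(tb)}{s(b)}=t^d\Bigl(\frac{t^{-2}-b^2}{1-b^2}\Bigr)^{n/2}.
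\end{equation}
For $\y=(y_1,\ldots,y_K)\in(\R^d)^K$ set $N_{\y}(x):=\max_{j\le K}\max_{g\in G}\ip{x}{gy_j}$ and
$$v(\y):=\pk{N_{\y}(\B)\le1}=\E{\max(1,N_{\y}(\U))^{-d}},\qquad D(\y):=d\,\E{N_{\y}(\U)^{-d};\,N_{\y}(\U)>1}.$$

Call $\y$ {\it reduced} if the orbits $O_j:=Gy_j$ are non-zero and distinct. For such $\y$ write $N:=N_{\y}$ and $O:=\bigcup_jO_j$. A {\it maximiser for $x$} is a point $y\in O$ with $\ip{x}{y}=N(x)$. Let $\Omega_j$ be the cone of those $x$ whose maximiser is unique and lies in $O_j$. Since $N$ is differentiable almost everywhere, the disjoint sets $\Omega_j$ cover almost all of $\R^d$. Let $G_j$ be the stabiliser of $y_j$, and put
$$a_j:=1/\norm{y_j},\qquad L_j:=\{z:\ z\perp T_{y_j}O_j,\ \ip{z}{y_j}=1\},\qquad C_j:=\{z:\ \ip{z}{y_j}=N(z)=1\}.$$
The face $C_j$ is a closed convex subset of the affine space $L_j$. The point of $L_j$ nearest to the origin is $a_j^2y_j$, at distance $a_j$. The condition on the orbits enters only through
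\begin{equation}\label{eq:dim}
1\le\dim L_j=d-1-\dim O_j\le n .
\end{equation}

\begin{lem}\label{lem:cone}
Let $\y$ be reduced. For each $j$ there is a polynomial $J_j$, non-negative and log-concave on $C_j$, such that $f_j:=J_j1_{C_j}$ is $G_j$-invariant and
\begin{equation}\label{eq:cone}
\E{\phi(\U/N(\U))\,N(\U)^{-d};\,\U\in\Omega_j}=\int_{L_j}\phi(z)f_j(z)\,dz
\end{equation}
for every $G$-invariant Borel function $\phi\ge0$. Unless $f_j=0$ almost everywhere, $y_j$ is the only maximiser for each point in the interior of $C_j$ relative to $L_j$.
\end{lem}

\noindent{\bf Proof:} For $x$ normal to $O_j$ at $y$, let $\Pi_y(x)$ be minus the Hessian at $y$ of the function $\ip{x}{\cdot}$ on $O_j$. It is a symmetric operator on $T_yO_j$ which depends linearly on $x$, and it is positive semi-definite when $y$ is a maximiser for $x$. The map $(y,x)\mapsto x$ from the normal bundle of $O_j$ to $\R^d$ has Jacobian $|\det\Pi_y(x)|$. We apply the area formula to the set of pairs $(y,x)$ with $y$ a maximiser for $x$. For $G$-invariant $\varphi\ge0$ it gives
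$$\int_{\Omega_j}\varphi(x)\,dx={\rm vol}(O_j)\int_{\{x:\,\ip{x}{y_j}=N(x)\}}\varphi(x)\det\Pi_{y_j}(x)\,dx,$$
the last integral being taken in the normal space at $y_j$. For a finite orbit the volume is the cardinality and the determinant is $1$.

Take $\varphi(x)=\phi(x/N(x))1\{0<N(x)\le1\}$. Use polar coordinates on the left, and substitute $x=rz$ with $z\in C_j$ on the right. This gives \eqref{eq:cone} with $J_j$ a positive multiple of $\det\Pi_{y_j}$. The determinant is log-concave on positive semi-definite matrices, and the $G_j$-invariance is clear.

Finally, suppose that an interior point of $C_j$ has a second maximiser $y'$. The affine function $\ip{\cdot}{y'}$ is at most $1$ on $C_j$ and equals $1$ at an interior point, so it equals $1$ on all of $C_j$. Then $\Omega_j$ contains no $x$ with $N(x)>0$, and \eqref{eq:cone} forces $f_j=0$ almost everywhere. \QED

Define
$$\mu_j(r):=\int_{L_j\cap r\Ba^d}f_j(z)\,dz,\qquad\zeta_j(r):=\int_{L_j\cap r\Ba^d}zf_j(z)\,dz,$$
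so that $\ip{\zeta_j}{y_j}=\mu_j$. Taking $a_j^2y_j$ as the origin of $L_j$ puts us in the setting of Lemma \ref{lem:face}, with
\begin{equation}\label{eq:dict}
\rho=(r^2-a_j^2)^{1/2},\qquad\Lambda(\rho)=\mu_j(r),\qquad c(\rho)=\zeta_j(r)/\mu_j(r)-a_j^2y_j .
\end{equation}
By \eqref{eq:dim} and \eqref{eq:cone}, $N(\U)$ has no atoms. Therefore
\begin{equation}\label{eq:dil}
t\frac{d}{dt}v(\y/t)=D(\y/t)=d\,t^d\sum_j\mu_j(1/t),\qquad t>0 .
\end{equation}
Any $\y\ne0$ can be reduced without changing $N_{\y}$, so $\pk{N_{\y}(\U)=1}=0$ for all $\y$. It follows that $v$ and $D$ are continuous on $(\R^d)^K$. Since $N_{\y}(\U)>0$ almost surely for $\y\ne0$, compactness of the unit sphere of $(\R^d)^K$ also gives
\begin{equation}\label{eq:infty}
0\le D(\y)\le d\,v(\y)\to0,\qquad\norm{\y}\to\infty .
\end{equation}

\begin{lem}\label{lem:var}
Let $\y$ be reduced and let $\eta\in\R^d$ be fixed by $G_j$. Let $\y^\ve$ arise from $\y$ by replacing $y_j$ with $y_j+\ve\eta$. Then
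$$\frac{d}{d\ve}v(\y^\ve)\Big|_{\ve=0}=-d\,\ip{\zeta_j(1)}{\eta}.$$
Suppose in addition that, for every $i$, $\mu_i(1)>0$ and $f_i$ is continuous at almost every point of the sphere $L_i\cap\Sp^{d-1}$. Then
$$\frac{d}{d\ve}D(\y^\ve)\Big|_{\ve=0}=d\,\ip{\zeta_j'(1)-d\,\zeta_j(1)}{\eta}.$$
\end{lem}

\noindent{\bf Proof:} Define a continuous map $\bar\eta$ on $O$ by $\bar\eta(gy_j):=g\eta$, and $\bar\eta:=0$ on the other orbits. Then $N_\ve(x):=N_{\y^\ve}(x)=\max_{y\in O}\ip{x}{y+\ve\bar\eta(y)}$, and $|N_\ve(x)-N(x)|\le|\ve|\,\norm{\eta}\,\norm{x}$. If $y_i$ is the only maximiser for $z$, then the points attaining this maximum tend to $y_i$ as $(x,\ve)\to(z,0)$. Hence
\begin{equation}\label{eq:dans}
N_\ve(x)=N(x)+\ve\ip{z}{\bar\eta(y_i)}+o(\ve),\qquad(x,\ve)\to(z,0).
\end{equation}
Since $N_\ve$ is $G$-invariant, \eqref{eq:cone} yields
$$v(\y^\ve)=\sum_i\int_{L_i}\max(\norm{z},N_\ve(z))^{-d}f_i(z)\,dz,\qquad
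D(\y^\ve)=d\sum_i\int_{L_i}N_\ve(z)^{-d}\,1\{\norm{z}<N_\ve(z)\}f_i(z)\,dz .$$
For small $\ve$ the integrands do not depend on $\ve$ where $\norm{z}>2$. The first formula follows from \eqref{eq:dans} by dominated convergence. In the same way, the factor $N_\ve^{-d}$ contributes $-d^2\ip{\zeta_j(1)}{\eta}$ to the derivative of $D$.

It remains to differentiate the indicator. As $\mu_i(1)>0$, we have $a_i<1$. Use polar coordinates in $L_i$ about $a_i^2y_i$, and consider the ray through a point $z\in L_i\cap\Sp^{d-1}$ at which $f_i$ is continuous. Within $C_i$ the indicator changes only at points of norm $1+O(\ve)$, uniformly in $z$. If $z$ is not interior to $C_i$, then $f_i(z)=0$ and the ray contributes $o(\ve)$. If $z$ is interior, then by \eqref{eq:dans} the cut-off on this ray moves from norm $1$ to norm $1+\ve\ip{z}{\bar\eta(y_i)}$, up to a set of length $o(\ve)$. By dominated convergence over the rays, the indicator contributes $d\,\ip{\zeta_j'(1)}{\eta}$. \QED

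\begin{lem}\label{lem:one}
For $K=1$ and every $y\ne0$ we have $v(y)\le\Psi(1/\norm{y})$.
\end{lem}

\noindent{\bf Proof:} Otherwise there is $\kappa>1$ such that $\Delta(y):=v(y)-\Psi(\kappa/\norm{y})$ takes a positive value. Now $\Delta\le0$ for $\norm{y}\le\kappa$, and $\Delta\to0$ at infinity by \eqref{eq:infty}. So $\Delta$ attains its maximum at a point $y$ with $a:=1/\norm{y}<b:=\kappa a<1$.

By Lemma \ref{lem:var}, the vector $s(b)a^2y-d\,\zeta_1(1)$ is orthogonal to all vectors fixed by $G_1$. It is itself fixed by $G_1$, so it vanishes. Hence $d\,\mu_1(1)=s(b)>0$ and $\zeta_1(1)/\mu_1(1)=a^2y$. Lemma \ref{lem:face} c), together with \eqref{eq:dim} and \eqref{eq:dict}, gives for $b<r<1$
$$\frac{\mu_1(r)}{\mu_1(1)}\ge\Bigl(\frac{r^2-a^2}{1-a^2}\Bigr)^{n/2}>\Bigl(\frac{r^2-b^2}{1-b^2}\Bigr)^{n/2}.$$
By \eqref{eq:model} and \eqref{eq:dil}, $D(y/t)>s(tb)$ for $1<t<1/b$. Thus $t\mapsto\Delta(y/t)$ is strictly increasing on $[1,1/b]$, contrary to the choice of $y$. \QED

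\noindent\textsc{Proof of Theorem} \ref{theo:main}\ \ By (O2) it suffices to treat $\X=\B$. If $G$ is transitive on the sphere, then $N$ is a multiple of $\norm{\cdot}$. In that case the claim follows from $1\st\norm{\U_{[m]}}$ and (O2), because $\ln\norm{\B}$ has a log-concave density.

Let $G$ be non-transitive, and let $N$ be the support function of $T$. Taking a dense sequence in $T$, we see that $N$ is an increasing limit of gauges $N_{\y}$. By (O1) we may assume $N=N_{\y}$. We shall prove that
\begin{equation}\label{eq:goal}
\Phi(\y):=D(\y)-S(v(\y))\ge0\qquad\text{for all }K\text{ and all }\y\in(\R^d)^K .
\end{equation}
This is enough. Indeed, put $\beta(t):=\Psi^{-1}(\pk{N_{\y}(\B)\le t})$. By \eqref{eq:dil} and \eqref{eq:goal}, $t\beta'(t)\ge\beta(t)$ as long as $\beta(t)<1$. So $\beta(t)/t$ is non-decreasing there, which is \eqref{eq:main}.

\smallskip
{\it Step 1: a worst counterexample.} Suppose that \eqref{eq:goal} fails, and take the smallest $K$ for which it does. By continuity and \eqref{eq:infty}, $\Phi$ attains a negative minimum at some $\y\in(\R^d)^K$. Both $v$ and $D$ depend only on $\max(1,N_{\y}(\U))$, and $\Phi(0)=0$. By minimality of $K$, no $y_j$ can be deleted without changing this random variable. Hence $\y$ is reduced and, by \eqref{eq:cone}, $\mu_j(1)>0$ for every $j$. In particular $D(\y)>0$ and $a_j<1$. Write
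$$v(\y)=\Psi(b),\qquad D(\y)=\alpha\,s(b),\qquad\text{with }0<b<1,\quad 0<\alpha<1 .$$
Lemma \ref{lem:one} gives $v(\y)\le v(y_j)\le\Psi(a_j)$, so
\begin{equation}\label{eq:ab}
b\le a_j\qquad\text{for all }j .
\end{equation}

{\it Step 2: regularity.} The function $t\mapsto\Phi(\y/t)$ has a minimum at $t=1$, and $S(v(\y/t))$ is differentiable there. By \eqref{eq:dil} and Lemma \ref{lem:face} a), its right derivative minus its left derivative at $t=1$ equals
$$-d\sum_j\bigl(\mu_j'(1-)-\mu_j'(1+)\bigr),$$
and every bracket is non-negative. At a minimum this difference cannot be negative, so every bracket vanishes. By Lemma \ref{lem:face} a) again, each $f_j$ is continuous at almost every point of $L_j\cap\Sp^{d-1}$.

\smallskip
{\it Step 3: moving one orbit.} Both formulas of Lemma \ref{lem:var} now apply. They show that the vector $\zeta_j'(1)-(d-S'(v(\y)))\zeta_j(1)$ is orthogonal to all vectors fixed by $G_j$. Being itself fixed by $G_j$, it vanishes. In view of \eqref{eq:model} and $\ip{\zeta_j}{y_j}=\mu_j$,
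\begin{equation}\label{eq:EL}
\zeta_j'(1)=\frac{n}{1-b^2}\,\zeta_j(1),\qquad\mu_j'(1)=\frac{n}{1-b^2}\,\mu_j(1).
\end{equation}
Consequently $(\zeta_j/\mu_j)'(1)=0$. Through \eqref{eq:dict}, Lemma \ref{lem:face} b) applies to $f_j$ with $\rho_0^2=1-a_j^2$ and
$$\ell(\rho_0)=\ell_j:=n\,\frac{1-a_j^2}{1-b^2}.$$
By \eqref{eq:ab} we have $0<\ell_j\le n$. Bernoulli's inequality $(1+x)^{\ell_j/n}\le1+x\ell_j/n$ then gives, as $r\to1$,
$$\frac{\mu_j(r)}{\mu_j(1)}\le\Bigl(1+\frac{r^2-1}{1-a_j^2}\Bigr)^{\ell_j/2}+o((r-1)^2)\le\Bigl(\frac{r^2-b^2}{1-b^2}\Bigr)^{n/2}+o((r-1)^2).$$
Summing over $j$ and using \eqref{eq:model} and \eqref{eq:dil}, we obtain
\begin{equation}\label{eq:upper}
D(e^{-\tau}\y)\le\alpha\,s(e^\tau b)+o(\tau^2),\qquad\tau\to0 .
\end{equation}

{\it Step 4: dilation.} Let $S_0,S_1,S_2$ be the values of $S,S',S''$ at $\Psi(b)$. Put $V(\tau):=v(e^{-\tau}\y)$ and $V_0(\tau):=\Psi(e^\tau b)$. From \eqref{eq:dil} and \eqref{eq:EL}, and from $V_0'=S(V_0)$,
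$$V'(0)=\alpha S_0,\qquad V''(0)=\alpha S_0S_1,\qquad V_0'(0)=S_0,\qquad V_0''(0)=S_0S_1 .$$
Taylor's formula and \eqref{eq:upper} now give
$$\Phi(e^{-\tau}\y)\le\alpha S(V_0(\tau))-S(V(\tau))+o(\tau^2)=\Phi(\y)+\tfrac12\alpha(1-\alpha)S_0^2S_2\,\tau^2+o(\tau^2).$$
Since $0<\alpha<1$ and $S_2<0$, the right side is less than $\Phi(\y)$ for small $\tau\ne0$. This contradicts the choice of $\y$ and proves \eqref{eq:goal}. \QED

\noindent\textsc{Proof of Theorem} \ref{theo:nec}\ \ Let $O\subset\Sp^{d-1}$ be an orbit of dimension $k\le m-2$, and consider the $G$-invariant norm
$$N(x):=\max\Bigl(\max_{y\in O}|\ip{x}{y}|,\ \norm{x}/2\Bigr).$$
For small $\ve$, the part of the sphere where $N>1-\ve$ is a tube of radius $O(\sqrt\ve)$ around $O\cup(-O)$. Its measure is $O(\ve^{(d-1-k)/2})$, whereas $\pk{\norm{\U_{[m]}}>1-\ve}$ is of exact order $\ve^{(d-m)/2}$. Conditioning on $R$, we find a constant $\kappa$ such that for all small $\delta>0$ and all $u>0$
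$$\pk{N(\X)>u}\le\kappa\sqrt\delta\,\pk{\norm{\X_{[m]}}>u}+\pk{R>u/(1-\delta)} .$$
By the assumption on $F$, either $x_F<\infty$ or $1-F$ is rapidly varying. If $\xi$ is $N(\U)$ or $\norm{\U_{[m]}}$, then $\xi$ has upper endpoint $1$, and for each $\ve\in(0,1)$
$$\pk{\xi>1-\ve}\,\pk{R>u/(1-\ve)}\le\pk{R\xi>u}\le\pk{R>u}.$$
Two facts follow. First, $\pk{R>u/(1-\delta)}=o(\pk{\norm{\X_{[m]}}>u})$ as $u\uparrow x_F$, and therefore $\pk{N(\X)>u}=o(\pk{\norm{\X_{[m]}}>u})$. Second, $Q_{N(\X)}(p)/Q_{\norm{\X_{[m]}}}(p)\to1$ as $p\uparrow1$. Under \eqref{eq:main} this ratio would be at least $1$ for all $p$, which contradicts the first fact. \QED

\noindent\textsc{Proof of Corollary} \ref{korr:mom}\ \ a) For $\X=\B$, apply (O3) to the $p$th powers with $\phi(x)=x^{q/p}$. The moments of the radius cancel from the two sides of \eqref{eq:mom}, so the inequality holds for every $R$.

b) By conditioning on $W$ it suffices to take $\X=\B$. The convex comparison is then (O3). The tail bound is immediate if $G$ is transitive. Otherwise $T$ contains a vector $y$ of length $L$, and $\pk{N(\B)\le Lu}\le v(y/(Lu))\le\Psi(u)$ by Lemma \ref{lem:one}. \QED

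\noindent\textsc{Proof of Corollary} \ref{korr:hull}\ \ The closed convex hull of $E$ is a $G$-invariant convex body. Its centroid is fixed by $G$, hence equals $0$. So it has the form $\{N\le1\}$ for an invariant gauge $N$. Write $\pk{N(\B)\le1}=\Psi(b)$ with $b\in(0,1]$. We must show that $b\ge t$, and may assume $b<1$. Put $p:=\pk{\U\in E}$. Since $N\le1$ on $E$, Theorem \ref{theo:main} gives for $\lambda\ge1$
$$\Psi(\lambda b)\le\pk{N(\B)\le\lambda}=\E{\min(1,\lambda^dN(\U)^{-d})}\le p+\lambda^d(\Psi(b)-p).$$
Comparing derivatives at $\lambda=1$ gives $b\Psi'(b)\le d(\Psi(b)-p)$. On the other hand, $b\Psi'(b)=d(\Psi(b)-\pk{\norm{\U_{[m]}}\le b})$. Hence $p\le\pk{\norm{\U_{[m]}}\le b}$, that is, $t\le b$. \QED

\noindent\textsc{Proof of Corollary} \ref{korr:gauss}\ \ The ratio is non-increasing by Theorem \ref{theo:main}. Suppose it equals a constant $c$ on some interval. The function
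$$\pk{N(\Z)\le u}=(2\pi)^{-d/2}u^d\int_{\{N\le1\}}e^{-u^2\norm{x}^2/2}\,dx$$
is real analytic in $u>0$, so $N(\Z)$ is distributed as $c\chi_m$. Let $P$ be the orthogonal projection onto the invariant subspace $H$ spanned by $T$. Then $N(x)=N(Px)$ and $N$ is positive on $H\setminus\{0\}$. Thus $\pk{N(\Z)\le u}$ is of exact order $u^{\dim H}$ as $u\downarrow0$, which forces $\dim H=m$. By (G$_m$), the group is transitive on the unit sphere of $H$. Hence $N(x)=c\norm{Px}$. \QED

\noindent\textsc{Proof of Corollary} \ref{korr:proc}\ \ a) By (O1) we may take $T$ finite. The supremum is then distributed as $\max_{t\in T}\norm{\Z a_t}$, where $\Z$ is a standard Gaussian $m\times k$ matrix and $a_t\in\R^k$. This is covered by Example 1.

b) Let $X_i$ be the convolution of $X$ with the probability kernel proportional to $(1+\ip{s}{t})^i$ on $\Sp^k$. Then $X_i\to X$ uniformly almost surely, so by (O1) it suffices to treat $X_i$ for large $i$. The support of the law of $X_i$ is a finite-dimensional, rotation invariant space $H$ of polynomials with zero average. Give $H$ the inner product for which $X_i$ is standard Gaussian. Then $SO(k+1)$ acts orthogonally on $H$, and $h\mapsto\max h$ is an invariant gauge.

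It remains to check (G$_{k+1}$). A non-zero $h\in H$ is not constant. So the identity component of its stabiliser is not transitive on $\Sp^k$, and its principal orbits have dimension $r\le k-1$. This group acts effectively and isometrically on a principal orbit, so its dimension is at most $r(r+1)/2\le k(k-1)/2$ (see Bredon (1972), Chapter IV). The orbit of $h$ therefore has dimension at least $k(k+1)/2-k(k-1)/2=k$. \QED

\begin{thebibliography}{99}\small
\bibitem{Br} Bredon, G.E. (1972) {\it Introduction to Compact Transformation Groups.} Academic Press, New York.
\bibitem{CFM} Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004) The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. {\it J. Funct. Anal.} {\bf 214}, 410--427.
\bibitem{CR} Cordero-Erausquin, D., and Rotem, L. (2023) Improved log-concavity for rotationally invariant measures of symmetric convex sets. {\it Ann. Probab.} {\bf 51}, 987--1003.
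\bibitem{Fr} Fradelizi, M. (1997) Sections of convex bodies through their centroid. {\it Arch. Math.} {\bf 69}, 515--522.
\bibitem{Ha} Hashorva, E. (2010) Asymptotics of the norm of elliptical random vectors. {\it J. Multivariate Anal.} {\bf 101}, 926--935. arXiv:0812.4105.
\bibitem{HLS} H\"usler, J., Liu, R.Y., and Singh, K. (2002) A formula for the tail probability of a multivariate normal distribution and its applications. {\it J. Multivariate Anal.} {\bf 82}, 422--430.
\bibitem{KL} Kolesnikov, A.V., and Livshyts, G.V. (2021) On the Gardner--Zvavitch conjecture: symmetry in inequalities of Brunn--Minkowski type. {\it Adv. Math.} {\bf 384}, 107689.
\bibitem{KM1} Kolesnikov, A.V., and Milman, E. (2017) Brascamp--Lieb-type inequalities on weighted Riemannian manifolds with boundary. {\it J. Geom. Anal.} {\bf 27}, 1680--1702.
\bibitem{KM2} Kolesnikov, A.V., and Milman, E. (2018) Poincar\'e and Brunn--Minkowski inequalities on the boundary of weighted Riemannian manifolds. {\it Amer. J. Math.} {\bf 140}, 1147--1185.
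\bibitem{KS} Kwapie\'n, S., and Sawa, J. (1993) On some conjecture concerning Gaussian measures of dilatations of convex symmetric sets. {\it Studia Math.} {\bf 105}, 173--187.
\bibitem{La} Lata\l a, R. (2002) On some inequalities for Gaussian measures. {\it Proceedings of the International Congress of Mathematicians}, Vol.\ II, 813--822. Higher Education Press, Beijing.
\bibitem{LO} Lata\l a, R., and Oleszkiewicz, K. (1999) Gaussian measures of dilatations of convex symmetric sets. {\it Ann. Probab.} {\bf 27}, 1922--1938.
\bibitem{LT} Lewis, T., and Thompson, J.W. (1981) Dispersive distributions, and the connection between dispersivity and strong unimodality. {\it J. Appl. Probab.} {\bf 18}, 76--90.
\bibitem{NT1} Nayar, P., and Tkocz, T. (2013) The unconditional case of the complex S-inequality. {\it Israel J. Math.} {\bf 197}, 99--106.
\bibitem{NT2} Nayar, P., and Tkocz, T. (2014) S-inequality for certain product measures. {\it Math. Nachr.} {\bf 287}, 398--404.
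\bibitem{Ng} Nguyen, V.H. (2014) Dimensional variance inequalities of Brascamp--Lieb type and a local approach to dimensional Pr\'ekopa's theorem. {\it J. Funct. Anal.} {\bf 266}, 931--955.
\bibitem{Pr} Pr\'ekopa, A. (1973) On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} {\bf 34}, 335--343.
\bibitem{SS} Shaked, M., and Shanthikumar, J.G. (2007) {\it Stochastic Orders.} Springer, New York.
\bibitem{SZ} Sudakov, V.N., and Zalgaller, V.A. (1974) Some problems on centrally symmetric convex bodies (in Russian). {\it Zap. Nauchn. Sem. LOMI} {\bf 45}, 75--82.
\bibitem{Tk} Tkocz, T. (2011) Gaussian measures of dilations of convex rotationally symmetric sets in $\mathbb{C}^n$. {\it Electron. Commun. Probab.} {\bf 16}, 38--49.
\end{thebibliography}

\end{document}
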